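\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\exn}{{\bf E}}
\newcommand{\pr}{{\bf P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ep}{\varepsilon}
\newcommand{\Va}{\mbox{\rm Var}\,}
\newcommand{\Co}{\mbox{\rm Cov}\,}
\newcommand{\ind}{{\bf 1}}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\newcommand{\PD}{\mathrm{PD}}
\newcommand{\topr}{\stackrel{P}{\longrightarrow}}

\newtheorem*{theo}{Theorem}
\newtheorem{lemo}{Lemma}

\title{On recovering the maximum of fractional Brownian motion with small Hurst parameter from a discrete sample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A fractional Brownian motion is observed at $n$ equally spaced points of $[0,1]$, and its Hurst parameter $H$ tends to zero in such a way that $nH\to\infty$ and $n^{-H}\to\alpha\in(0,1]$. We prove that, given the observations, the maximum of the whole path is asymptotically Gumbel with scale $n^{-H}\sqrt{H/2}$. For $\alpha<1$, the conditional law of its location splits into narrow peaks whose masses are asymptotically Poisson--Dirichlet with parameter~$\alpha$. This gives the exact asymptotic accuracy of the best estimators of the maximum and of its location. No other deterministic choice of $n$ points improves that accuracy.
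\end{abstract}

\section{Introduction}

Denote by $B^H$ the fractional Brownian motion (fBM) with Hurst parameter $H$, that is, the continuous centered Gaussian process with $B^H_0=0$ and
\[
\exn (B^H_t-B^H_s)^2=|t-s|^{2H}.
\]
For a process $X$, we write $\overline X:=\max_{0\le t\le 1}X_t$. The maximum $\overline{B^H}$ is attained at an a.s.\ unique point $t^*$ \cite[Lemma~2.6]{KP}. Suppose that the path is only seen on a finite set $\tau=\{t_1<\dots<t_n\}\subset(0,1]$, so that the data are $B^{H,\tau}:=(B^H_{t_1},\dots,B^H_{t_n})$.

For small $H$, the largest observation is a poor substitute for $\overline{B^H}$. Borovkov and Zhitlukhin \cite{BZ} proved that it is approximately normal with mean $\sqrt{\ln n}$ and variance $1/2$ when $n\to\infty$, $H(\ln n)^2\to0$ and the points of $\tau$ are suitably separated. The mean of $\overline{B^H}$ is of the much larger order $H^{-1/2}$ \cite{BMNZ}. However, the largest observation is only one of many statistics, and a known bias can be subtracted. So how much does the \emph{whole sample} tell us about the height of the true maximum, and about where it is attained? In other words, what are the conditional distributions of $\overline{B^H}$ and $t^*$ given $B^{H,\tau}$?

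Optimal estimation of the supremum from a sample was studied by Ivanovs and Podolskij \cite{IP} for the Brownian motion and stable L\'evy processes. There the pieces of the path between the observations are conditionally independent, which is not so for the fBM. As $H\to0$, the suitably normalized fBM converges to a log-correlated field \cite{NR,HN}, and moments of the position of the maximum of such a field were predicted in \cite{FLD}. These works concern unconditional laws. We know of no earlier results on the conditional laws for small~$H$.

An analogy suggests what to expect. The oscillations of $\sqrt{2/H}\,B^H$ on the time scale $e^{-s}$ contribute a variance of about $2e^{-2Hs}ds$, so the process resembles a branching Brownian motion with slowly decreasing variance. The maximum of the latter has a randomly shifted Gumbel limit \cite{MZ}, as it does in the homogeneous case \cite{LS}. The Gibbs measures of related hierarchical models are described by Poisson--Dirichlet cascades \cite{Ru,BK}, and in our normalization the scale $e^{-s}$ would freeze at the temperature $e^{-Hs}$. A sample of size $n$ should reveal the scales down to about $1/n$. One can therefore guess that $n^{-H}$ acts as the temperature of the conditional law.

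We show that this is so. The proof makes no use of results on branching processes. It derives an approximate differential equation for the conditional densities of local maxima, by computing how often two distant points tie for the maximum.

\section{The main result}

All limits are taken as $H\to0$ along an arbitrary sequence, unless stated otherwise. The deterministic set $\tau$, its size $n$ and other objects depend on $H$, which we do not show in the notation. Put
\[
\cG:=\sigma(B^{H,\tau}),\qquad \Delta:=\max_{0\le i\le n}(t_{i+1}-t_i),\quad\mbox{where } t_0:=0,\ t_{n+1}:=1 .
\]
Let $G$ have the Gumbel distribution function $\Lambda(x)=e^{-e^{-x}}$, and let $q$ be the smallest $x$ with $\pr(\overline{B^H}\le x\,|\,\cG)\ge e^{-1}$. We measure the quality of the best estimators by
\[
\mathcal R:=\exn\bigl(\overline{B^H}-\exn(\overline{B^H}\,|\,\cG)\bigr)^2,
\qquad
\mathcal P(r):=\sup_{\hat t}\pr(|\hat t-t^*|\le r),
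\]
the supremum being over all $\cG$-measurable $\hat t$.

For $\beta\in(0,1)$, the Poisson--Dirichlet law $\PD(\beta)$ is the law of the ranked jumps of a $\beta$-stable subordinator on $[0,1]$, divided by their sum. The mean of the largest term is (see \cite{PY})
\[
Q(\beta)=\int_0^\infty e^{-x}\Bigl(1+\beta\int_0^1(1-e^{-xy})y^{-1-\beta}dy\Bigr)^{-1}dx\in[1-\beta,1).
\]
We let $\PD(1)$ be the unit mass at the zero sequence, and $Q(1):=0$.

\begin{theo}
Let $H\to0$, $n\to\infty$ and $r\to0$ in such a way that $n^{-H}\to\alpha\in(0,1]$ and $r^H\to u\in[\alpha,1]$. In parts {\rm(i)} and {\rm(ii)}, assume also that
\begin{equation}
\Delta^H\to\alpha,\qquad \Delta/H\to0 .
\label{mesh}
\end{equation}

{\rm(i)} One has
\[
\sup_{x\in\R}\Bigl|\pr\bigl(\overline{B^H}\le q+n^{-H}\sqrt{H/2}\;x\,\big|\,\cG\bigr)-\Lambda(x)\Bigr|\topr0
\qquad\mbox{and}\qquad
\mathcal R\sim\frac{\pi^2}{12}\,Hn^{-2H}.
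\]

{\rm(ii)} The conditional probabilities $\pr\bigl(t^*\in[jr,(j+1)r)\,|\,\cG\bigr)$, $j\ge0$, arranged in non-increasing order, converge in finite-dimensional distributions to $\PD(\alpha/u)$. Moreover,
\[
\mathcal P(r)\to Q(\alpha/u).
\]

{\rm(iii)} For arbitrary $n$-point sets $\tau$,
\[
\liminf \frac{\mathcal R}{Hn^{-2H}}\ge\frac{\pi^2}{12},\qquad \limsup\mathcal P(r)\le Q(\alpha/u).
\]
\end{theo}

For the uniform grid $t_i=i/n$, condition \eqref{mesh} reduces to $nH\to\infty$, and part (iii) shows that this grid is then asymptotically optimal. The Gumbel limit fails if $nH$ stays bounded, as we explain at the end of Section~3.

The height and the location of the maximum behave very differently. About $H^{-2}$ equally spaced observations already determine the height with mean square error $\sim\pi^2H/12$, although all of them lie far below it. To first order, nothing more is gained until $n$ is exponentially large in $1/H$. From then on, halving the root mean square error takes $2^{1/H}$ times as many observations.

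The location cannot be found at all if $H\ln n\to0$, and in particular in the regime of \cite{BZ} quoted above. With $n\sim2^{1/H}$ equally spaced observations, the best estimator comes within distance $H$ of $t^*$ with probability tending to $Q(1/2)\approx0.6265$. The limit is the same for the distance $H^{100}$, since the remaining uncertainty is about which of several distant peaks is the highest.

It also follows that, for uniform grids, an estimator with $\hat t-t^*\topr0$ exists \emph{if and only if} $H\ln n\to\infty$. For sufficiency, apply (ii) to subgrids with arbitrarily small $\alpha$. For necessity, apply (iii) along a subsequence, adding points to $\tau$ if $n$ is bounded.

The theorem gives no convergence rates and does not cover adaptive sampling. Nor does it determine the performance of the naive estimator of $t^*$, the position of the largest observation.

\section{The proof of the theorem}

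We first split the fBM into independent scales and find the conditional law of its maximum given the coarse ones. Then we compare these laws for two different cut-offs, and finally replace the coarse scales with the sample. Three auxiliary lemmas are proved in the Appendix. They use only the notation and bounds of Step~1 and the definition of a level in Step~2. We assume that $H\le1/8$ and denote by $C$ constants that do not depend on~$H$.

\medskip
{\bf Step 1. Decomposition into scales.}
We use Takenaka's representation \cite{Ta}. Let $W$ be a Gaussian white noise on the set of intervals $I=(x,x+y)$, $x\in\R$, $y>0$, with intensity $2(1-2H)y^{2H-2}dx\,dy$. For $t\in\R$ and $0\le a<b\le1$, set
\[
V_t:=\int(\ind_I(t)-\ind_I(0))\,W(dI),\qquad Z^{a,b}_t:=\int_{a<|I|\le b}\ind_I(t)\,W(dI),
\]
taking continuous versions. As $\exn(V_t-V_s)^2=2|t-s|^{2H}/H$, we may assume that $B^H=\sqrt{H/2}\,V$. Put
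\[
Z:=Z^{0,1},\qquad U:=V+Z_0,\qquad g:=\exn\overline Z .
\]
Then $\overline V=\overline U-U_0$, and $(U-Z)/2$ is a standard Brownian motion on $[0,1]$, independent of all the $Z^{a,b}$. Let $\cF_\rho$ be generated by the restriction of $W$ to the intervals longer than $\rho$. The process $U-Z^{0,\rho}$ is $\cF_\rho$-measurable. The process $Z^{0,\rho}$ is independent of $\cF_\rho$, has dependence range $\rho$, and is distributed as $\{\rho^HZ_{t/\rho}\}$.

Each $Z^{a,b}$ is stationary, with variance $v(a,b):=(1-2H)(b^{2H}-a^{2H})/H$, and
\begin{equation}
v(a,b)-\Co(Z^{a,b}_t,Z^{a,b}_s)=2(1-2H)\int_a^b\Bigl(\frac{|t-s|}{y}\wedge1\Bigr)y^{2H-1}dy .
\label{cov}
\end{equation}
For $a>0$ this gives $\exn(Z^{a,b}_t-Z^{a,b}_s)^2\le4|t-s|/a$. By the Sudakov--Fernique inequality, the expected maximum of $Z^{a,b}$ over an interval of length $a$ is thus at most~$2$.

If $M_1,\dots,M_K$ are maxima of Gaussian processes with variances at most $v$, then Gaussian concentration gives
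\begin{equation}
\exn e^{\lambda(M_i-\exn M_i)}\le e^{\lambda^2v/2}\quad(\lambda\in\R),\qquad
\exn\max_iM_i\le\max_i\exn M_i+\sqrt{2v\ln K}.
\label{conc}
\end{equation}
In particular,
\begin{equation}
\bigl\|\,\overline{|Z^{a,b}|}\,\bigr\|_{L^2}\le C\bigl(1+\sqrt{v(a,b)\ln(2/a)}\bigr),\qquad a>0 .
\label{band}
\end{equation}

\medskip
{\bf Step 2. Reduction to independent blocks.}
By a \emph{level with rate} $m\in[1,\infty)$ we mean a pair $(\rho,\ell)$ of integer powers of $1/2$, depending on $H$, such that $\ell\to0$, $\rho/\ell\to0$, both $\rho^{-H}$ and $\ell^{-H}$ tend to $m$, and
\begin{equation}
\max_i\pr\bigl(t^*\in[i\ell,(i+1)\ell)\,|\,\cF_\rho\bigr)\topr0 .
\label{diffuse}
\end{equation}
The intervals $[i\ell,(i+1)\ell)\subset[0,1)$ are the \emph{cells} of the level. Levels exist by Lemma~\ref{L2}(b).

Fix finitely many levels. Let $\mathcal E$ be a finite union of closed intervals, of total length $o(1)$, that contains for each of these levels the $\rho$-neighborhoods of the multiples of $\ell$ in $[0,1]$. By Lemma~\ref{L2}(a), $\pr(t^*\in\mathcal E)\to0$. For a finite set $T\subset[0,1]\setminus\mathcal E$, let $\sigma$ be the point where $U$ attains its maximum over $T$. As $U$ is continuous and $t^*$ is unique, we can choose a deterministic $T$ so dense that
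\begin{equation}
\overline U-U_\sigma\topr0,\qquad \pr(\sigma\mbox{ and }t^*\mbox{ lie in the same cell of each level})\to1 .
\label{T}
\end{equation}
By Lemma~\ref{L1}(a), $Z_\sigma-g$ is bounded in probability. So Lemma~\ref{L1}(b) shows that
\begin{equation}
\frac{Z^{a,b}_\sigma}{v(a,b)}\to\frac2{u_1+u_2}\quad\mbox{in }L^1\quad\mbox{if }a^H\to u_1,\ b^H\to u_2,\ 0<u_1<u_2\le1 .
\label{tilt}
\end{equation}
The vector $(U_t)_{t\in T}$ is non-degenerate, also conditionally on $\cF_\rho$, since very short intervals contribute independent terms to its components.

\medskip
{\bf Step 3. The density of ties.}
This step is a zero-temperature version of the computation of overlaps by Gaussian integration by parts (cf.~\cite{BK}). Let $\mathbf F$ be the joint distribution function of $(U_t)_{t\in T}$, and set
\[
p_t(x):=\partial_t\mathbf F(x,\dots,x),\qquad k_{ts}(x):=\partial_t\partial_s\mathbf F(x,\dots,x)\ge0,\quad s\ne t .
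\]
Here $p_t$ is the density of $\pr(\sigma=t,\,U_t\in dx)$, and $k_{ts}$ is the density of a tie for the maximum between $t$ and $s$. Let $\xi$ be centered and jointly Gaussian with $U$, and $c_s:=\Co(\xi,U_s)$. Then
\[
\exn(\xi;\,U_s\le x_s\mbox{ for all }s\in T)=-\sum_sc_s\partial_s\mathbf F\bigl((x_s)_{s\in T}\bigr).
\]
Differentiating in $x_t$ and setting all the coordinates equal to $x$, we obtain
\begin{equation}
\exn(\xi;\,\sigma=t,\,U_t\in dx)=\Bigl(-c_tp_t'(x)+\sum_{s\ne t}(c_t-c_s)k_{ts}(x)\Bigr)dx .
\label{ibp}
\end{equation}
Put $\kappa_{ts}:=\int k_{ts}(x)\,dx$ and introduce the non-increasing function
\[
D(y):=\sum_{t\ne s}\kappa_{ts}\Bigl(\frac{|t-s|}y\wedge1\Bigr).
\]
Take $\xi=Z^{a,b}_t$ in \eqref{ibp}, integrate in $x$ and sum over $t$. In view of \eqref{cov},
\[
\exn Z^{a,b}_\sigma=2(1-2H)\int_a^bD(y)y^{2H-1}dy,\quad\mbox{so that}\quad D(b)\le\frac{\exn Z^{a,b}_\sigma}{v(a,b)}\le D(a).
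\]

We claim that $D(y)\to m$ whenever $y\to0$ and $y^{-H}\to m\in[1,\infty)$. For the upper bound, apply \eqref{tilt} with $(a,b)=(\theta^{1/H}y,y)$ and let $\theta\uparrow1$. If $m>1$, the lower bound follows in the same way with $(a,b)=(y,\theta^{-1/H}y)$. If $m=1$, it follows from Lemma~\ref{L1}(c), because for each fixed $K$ we eventually have $D(y)\ge D(1/K)$, while $v(1/K,1)\to2\ln K$.

Comparing the coefficients of $\kappa_{ts}$, we conclude that, for a level with rate $m$,
\begin{equation}
\sum_{|t-s|>\ell}\kappa_{ts}\ge2D(2\ell)-D(\ell)\to m .
\label{ties}
\end{equation}

\medskip
{\bf Step 4. Conditioning on the coarse scales.}
Consider one of the chosen levels, $(\rho,\ell)$, with rate $m$. Let $T_i$ be the non-empty intersections of $T$ with its cells. These blocks are more than $\rho$ apart, so the maxima of $U$ over them are independent given $\cF_\rho$. Let $F_i$ and $f_i$ be their conditional distribution functions and densities, and put $F:=\prod_iF_i$ and $\widehat F_i:=F/F_i$. Define $\cF_\rho$-measurable variables $\varphi$ and $w_i$ by
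\[
F(\varphi)=e^{-1},\qquad w_i:=-\ln F_i(\varphi),\quad\mbox{so that }\sum_iw_i=1 .
\]
For a union $A$ of cells, let $w(A):=\sum_{T_i\subset A}w_i$. We will prove that, for each $R>0$,
\begin{equation}
\sum_i\sup_{x\ge-R}\bigl|\ln F_i(\varphi+x)+w_ie^{-mx}\bigr|\topr0,\qquad
\sum_i\bigl|\pr(\sigma\in T_i\,|\,\cF_\rho)-w_i\bigr|\topr0 .
\label{gum}
\end{equation}

Fix $\theta\in(0,1)$ and set $a:=\theta^{1/H}\rho$ and $\xi_t:=Z^{a,\rho}_t/v(a,\rho)$. By \eqref{tilt}, $\xi_\sigma\to m_\theta:=2m/(1+\theta)$ in $L^1$. Apply \eqref{ibp} with $\xi=\xi_t$ to the conditional law given $\cF_\rho$. Here $c_t=1$, all $c_s\le1$, and $c_s=0$ if $s$ and $t$ are in different blocks. The conditional versions of $p_t$, $t\in T_i$, add up to $f_i\widehat F_i$. Those of $k_{ts}$, $t\in T_i$, $s\notin T_i$, add up to $f_i\widehat F_i'$. Hence the density $h_i$ of $\exn(\xi_\sigma;\,\sigma\in T_i,\,U_\sigma\in dx\,|\,\cF_\rho)$ equals
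\begin{equation}
h_i=-(f_i\widehat F_i)'+f_i\widehat F_i'+e_i=-f_i'\widehat F_i+e_i,
\label{hi}
\end{equation}
where $e_i\ge0$ accounts for the ties inside $T_i$.

The expectation of the conditional version of $k_{ts}$ is $k_{ts}$, and points more than $\ell$ apart lie in different blocks. Integrating the first equality in \eqref{hi} and using \eqref{ties}, we therefore get
\[
\exn\sum_i\int e_i\le\exn\xi_\sigma-\sum_{|t-s|>\ell}\kappa_{ts}\le m_\theta-m+o(1).
\]
Also, $\exn\sum_i\int|h_i-mf_i\widehat F_i|\le\exn|\xi_\sigma-m|=m_\theta-m+o(1)$. As $m_\theta\to m$ when $\theta\uparrow1$, the second equality in \eqref{hi} yields
\begin{equation}
\eta:=\sum_i\int|f_i'+mf_i|\,\widehat F_i\,dx\topr0 .
\label{ode}
\end{equation}

It remains to solve this approximate equation. By \eqref{diffuse}, \eqref{T} and \eqref{ode}, after passing to subsequences we may assume that $\eta$ and $\ep:=\max_i\pr(\sigma\in T_i\,|\,\cF_\rho)$ tend to zero a.s. We argue for a fixed outcome and shift the variable so that $\varphi=0$. Fix $\delta\in(0,e^{-1})$ and define $x_0<0$ by $F(x_0)=\delta$. On $[x_0,\infty)$ we have $\widehat F_i\ge\delta$ and
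\[
f_i(x)=mb_ie^{-mx}+\int_{x_0}^xe^{-m(x-y)}(f_i'+mf_i)(y)\,dy,\qquad b_i:=f_i(x_0)e^{mx_0}/m .
\]
Consequently,
\begin{equation}
\sum_i\int_{x_0}^\infty|f_i(x)-mb_ie^{-mx}|\,dx\le\frac\eta{m\delta}\to0 .
\label{expo}
\end{equation}
Next, $1-F_i(x_0)\le\ep/\delta$ by independence, and $\sum_i(1-F_i(x_0))\le\ln(1/\delta)$. So $\sum_i(1-F_i(x_0))^2\to0$, and \eqref{expo} implies that
\[
\sum_i\sup_{x\ge x_0}|\ln F_i(x)+b_ie^{-mx}|\to0 .
\]
Taking $x=0$ gives $\sum_i|b_i-w_i|\to0$, and then taking $x=x_0$ gives $e^{-mx_0}\to\ln(1/\delta)$. Since $\delta$ is arbitrarily small, the first relation in \eqref{gum} follows.

For the second one, write $\pr(\sigma\in T_i\,|\,\cF_\rho)=\int f_i\widehat F_i$. The integrals over $(-\infty,x_0)$ add up to $\delta$. On $[x_0,\infty)$ we have $\widehat F_i(x)-\Lambda(mx)\to0$ uniformly in $i$ and $x$, so that $\sum_i|\int_{x_0}^\infty f_i\widehat F_i-(1-\delta)w_i|\to0$ by \eqref{expo}. Letting $\delta\to0$ completes the proof of \eqref{gum}.

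In particular, $\max_iw_i\topr0$, and the conditional law of $U_\sigma-\varphi$ given $\cF_\rho$ converges in probability to the law of $G/m$.

\medskip
{\bf Step 5. Comparing two levels.}
We say that a level $(\rho,\ell)$ is \emph{coarser} than a level $(\rho',\ell')$ if $\ell'\le\rho$. Take two such levels among the chosen ones, mark the objects related to the second with primes, and put $\beta:=m/m'\le1$. For a fixed $K$, let $A_1,\dots,A_K$ be a deterministic partition of $[0,1)$ into unions of cells of the coarser level, and set
\[
S_j:=e^{m'(\varphi'-\varphi)}w'(A_j).
\]
For fixed $\lambda_1,\dots,\lambda_K>0$, consider the event that $U\le\varphi-(\ln\lambda_j)/m'$ on $T\cap A_j$ for all $j$. Its conditional probabilities given $\cF_{\rho'}$ and given $\cF_\rho$ can both be found from \eqref{gum}. In the first case we use the tightness of $\varphi'-\varphi$, which follows from that of $U_\sigma-\varphi$ and $U_\sigma-\varphi'$. The tower property then gives
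\begin{equation}
\exn\Bigl(\exp\Bigl\{-\sum_j\lambda_jS_j\Bigr\}\,\Big|\,\cF_\rho\Bigr)=\exp\Bigl\{-\sum_j\lambda_j^\beta w(A_j)\Bigr\}+o_P(1).
\label{neveu}
\end{equation}
Up to the error term, this is the transition rule of Neveu's branching process (see \cite{BLG}).

Suppose that $m=m'$. Using \eqref{neveu} with $\lambda_j$ and with $2\lambda_j$, we see that the conditional variance of $\exp\{-\sum_j\lambda_jS_j\}$ vanishes in probability. Hence $\sum_j\lambda_j(S_j-w(A_j))\topr0$. The choices $\lambda_1=\lambda_2=1$ and $\lambda_1=2$, $\lambda_2=1$ with $K=2$ now show that
\begin{equation}
\varphi'-\varphi\topr0,\qquad w'(A)-w(A)\topr0\qquad\mbox{if }m=m',
\label{same}
\end{equation}
for any deterministic unions $A$ of cells of the coarser level.

\medskip
{\bf Step 6. Conditioning on the sample.}
Assume \eqref{mesh}. Apply Lemma~\ref{L2}(b) with $a=(\Delta/H)\ln^2(H/\Delta)$ and with $a=1/(n\ln^2n)$. This gives levels $(\rho_1,\ell_1)$ and $(\rho_2,\ell_2)$, both with rate $1/\alpha$, such that
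\[
\frac{\Delta\ln(1/\rho_1)}{H\rho_1}\to0,\qquad n\ell_2\to0 .
\]
The first is eventually coarser than the second, as $\Delta\ge1/(n+1)$. We include both in the family of Step~2 and denote the corresponding objects by $\varphi^{(1)},w^{(1)}$ and $\varphi^{(2)},w^{(2)}$. We also include in $\mathcal E$ the $\rho_2$-neighborhoods of $t_0,\dots,t_n$ and the $\rho_1^{1/4}$-neighborhoods of $0$ and~$1$.

Let $\cF^+$ be generated by $\cF_{\rho_2}$ and the variables $Z^{0,\rho_2}_{t_i}$, $0\le i\le n$. Then $\cG\subset\cF^+$, and $U_0$ is $\cF^+$-measurable. By the choice of $\mathcal E$, the vector $(U_t)_{t\in T}$ has the same conditional law given $\cF^+$ as given $\cF_{\rho_2}$. So \eqref{T} and \eqref{gum} imply that, for $y\in\R$ and deterministic unions $A$ of cells of the second level,
\begin{equation}
\exn(e^{\mathrm iy\overline V}|\,\cF^+)=e^{\mathrm iy(\varphi^{(2)}-U_0)}\exn e^{\mathrm iy\alpha G}+o_P(1),\qquad
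\pr(t^*\in A\,|\,\cF^+)=w^{(2)}(A)+o_P(1).
\label{plus}
\end{equation}
Now let $A$ be a union of cells of the first level. By \eqref{same}, we can replace the superscript $(2)$ in \eqref{plus} with~$(1)$.

Both $\varphi^{(1)}$ and $w^{(1)}(A)$ are deterministic functions of the restriction of $U-Z^{0,\rho_1}$ to $T$. Adding a constant to the argument adds that constant to the first function and does not change the second. So their values at $V-Z^{0,\rho_1}$ are $\varphi^{(1)}-U_0$ and $w^{(1)}(A)$. If each coordinate of the argument is perturbed by at most $\ep$, then the first value changes by at most $\ep$, and the second one stays between the two numbers
\[
-\sum_{T_i\subset A}\ln F_i(\varphi^{(1)}\pm2\ep)=e^{\mp2\ep/\alpha}w^{(1)}(A)+o_P(1).
\]
Therefore both values change by $o_P(1)$ when $V-Z^{0,\rho_1}$ is replaced with the process $\widetilde X$ from Lemma~\ref{L3}. That process is measurable with respect to $\cG\vee\cN$, where $\cN$ is independent of~$V$.

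Let $\chi$ be either $e^{\mathrm iy\overline V}$ or $\ind(t^*\in A)$. We have just found a uniformly bounded $\cG\vee\cN$-measurable variable $\Psi$ with $\Psi-\exn(\chi|\cF^+)\topr0$. Since $\chi$ is a function of $V$, we have $\exn(\chi|\cG\vee\cN)=\exn(\chi|\cG)$. Hence
\begin{align*}
\exn|\exn(\chi|\cF^+)-\exn(\chi|\cG)|^2&=\exn|\chi-\exn(\chi|\cG)|^2-\exn|\chi-\exn(\chi|\cF^+)|^2\\
&\le\exn|\chi-\Psi|^2-\exn|\chi-\exn(\chi|\cF^+)|^2\to0 .
\end{align*}
We conclude that
\begin{equation}
\exn(e^{\mathrm iy\overline V}|\,\cG)=e^{\mathrm iy(\varphi^{(1)}-U_0)}\exn e^{\mathrm iy\alpha G}+o_P(1),\qquad
\pr(t^*\in A\,|\,\cG)=w^{(1)}(A)+o_P(1).
\label{sample}
\end{equation}
We can now prove the three assertions of the theorem.

\medskip
(i)~Shift the conditional law of $\overline V$ given $\cG$ by $U_0-\varphi^{(1)}$. By \eqref{sample} and Fubini's theorem, every subsequence has a further one along which, a.s., the characteristic function of the shifted law converges to that of $\alpha G$ for almost all $y$. Along it, the distribution function converges to $\Lambda(\cdot/\alpha)$ uniformly, and the $e^{-1}$-quantile tends to zero. As $B^H=\sqrt{H/2}\,V$ and $n^{-H}\to\alpha$, the first claim follows.

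With the $\cG$-measurable variable $\widehat V$ from Lemma~\ref{L3}, the difference
\[
\overline V-\widehat V-g=(\overline U-g)-(U_0+\widehat V)
\]
is bounded in $L^4$ by Lemmas \ref{L1}(a) and~\ref{L3}. So the conditional fourth central moment of $\overline V$ given $\cG$ is bounded in $L^1$. Together with the weak convergence, this gives $\Va(\overline V|\cG)\topr\Va(\alpha G)=\alpha^2\pi^2/6$. It also shows that $\Va(\overline V|\cG)$ is bounded in $L^2$, so its mean has the same limit. Multiplying by $H/2$ proves the second claim.

\medskip
(ii)~Fix $p\ge2$ and draw $t^{(1)},\dots,t^{(p)}$ independently from the conditional law of $t^*$ given $\cG$. Let $\Pi(y)$ be the partition of $\{1,\dots,p\}$ according to the values of $\lfloor t^{(i)}/y\rfloor$. Let $\Pi_\beta$ be the partition obtained by sampling $p$ times from the masses of a $\PD(\beta)$ sequence, with $\Pi_1$ consisting of singletons. By Kingman's continuity theorem \cite[Chapter~2]{Pi}, ranked random masses converge in finite-dimensional distributions if and only if the partitions sampled from them converge in distribution for each $p$. So we have to show that $\Pi(r)$ converges in distribution to $\Pi_\beta$ with $\beta=\alpha/u$.

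First let $(\rho,\ell)$ be a level with rate $1/u$ that is coarser than $(\rho_1,\ell_1)$, and add it to the family of Step~2. Paint its cells in $K$ colors, uniformly at random and independently of each other and of everything else. Let $A_j$ be the union of the cells of color $j$. Relations \eqref{neveu} and \eqref{sample} hold for every deterministic choice of the colorings. So they hold uniformly over the colorings, and hence for the random one.

Since $\max_iw_i\topr0$, we have $w(A_j)\topr1/K$. By \eqref{neveu}, with $(\rho_1,\ell_1)$ as the finer level, $S_1,\dots,S_K$ converge in distribution to independent variables with Laplace transform $e^{-\lambda^\beta/K}$. By \eqref{sample}, the conditional law of $t^*$ gives $A_j$ the mass $S_j/\sum_iS_i+o_P(1)$. For $\beta<1$, the limits of the $S_j$ are distributed as the sums of the jumps of each color, when the jumps of a $\beta$-stable subordinator are painted in the same way. For $\beta=1$ they all equal $1/K$.

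In both cases, the partition of $\{1,\dots,p\}$ by the colors of the $t^{(i)}$ converges in distribution to the one obtained by painting the blocks of $\Pi_\beta$ and merging blocks of the same color. Such merging changes a partition with probability at most $p^2/K$. Letting $K\to\infty$, we see that $\Pi(\ell)$ converges in distribution to~$\Pi_\beta$.

Lemma~\ref{L2}(b) with $a=r\vee\ell_1$ provides such a level, with cell length $\ell^+$ satisfying $r/\ell^+\to0$. Each $t^{(i)}$ is distributed as $t^*$. So, by Lemma~\ref{L2}(a), with probability tending to one no $t^{(i)}$ is within distance $r$ of a multiple of $\ell^+$, and then $\Pi(r)$ refines $\Pi(\ell^+)$. This settles the case $u=\alpha$, where the limit consists of singletons.

If $u>\alpha$, then Lemma~\ref{L2}(b) with $a=r/\ln^2(1/r)$ provides another such level, with cell length $\ell^-=o(r)$. For the same reason, $\Pi(\ell^-)$ refines $\Pi(r)$ with probability tending to one. The nested partitions $\Pi(\ell^-)$ and $\Pi(\ell^+)$ have the same limit law, so they coincide with probability tending to one. Thus $\Pi(r)$ has that limit law too.

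Taking for $\hat t$ a point of the most likely interval $[jr,(j+1)r)$ gives $\liminf\mathcal P(r)\ge Q(\beta)$. Conversely, if $|\hat t-t^*|\le r$, then either $t^*$ is within distance $r$ of a multiple of $\ell^+$, or it lies in the same cell of length $\ell^+$ as $\hat t$. Hence
\[
\mathcal P(r)\le\exn\max_j\pr\bigl(t^*\in[j\ell^+,(j+1)\ell^+)\,|\,\cG\bigr)+o(1)\to Q(\beta).
\]

\medskip
(iii)~The construction of $(\rho_2,\ell_2)$ and the proof of \eqref{plus} did not use \eqref{mesh}. Repeat the above arguments with $\cF^+$, $(\rho_2,\ell_2)$ and \eqref{plus} in place of $\cG$, $(\rho_1,\ell_1)$ and \eqref{sample}. The first paragraph of (i) shows that the shifted conditional law of $\overline V$ given $\cF^+$ converges to that of $\alpha G$. So $\liminf\exn\Va(\overline V|\cF^+)\ge\alpha^2\pi^2/6$ by Fatou's lemma. Part (ii) shows that $\cF^+$-measurable estimators of $t^*$ succeed with probability at most $Q(\alpha/u)+o(1)$. Since $\cG\subset\cF^+$, the theorem is proved. \qed

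\medskip
Finally, we explain why the Gumbel limit fails for uniform grids with bounded $nH$. Take $\rho=H/n$ and let $\mathcal E$ contain the $\rho$-neighborhoods of $t_0,\dots,t_n$. The variables $Z^{0,\rho}_{t_i}$, $0\le i\le n$, are i.i.d.\ with variance $\sim1/H$, so their average $Y$ has variance bounded away from zero. It is independent of the pair $(B^{H,\tau},\,U_\sigma-U_0+Y)$. By \eqref{T}, any limit law of $\overline V-\sqrt{2/H}\,q$ then has a non-degenerate normal convolution factor. The left tail of $\Lambda$ is too light for that.

\appendix
\section*{Appendix}

The first lemma describes how the different scales contribute to the maximum. Its first-order part parallels the computation of the ground state energy in \cite{BK}, and the tightness argument adapts that of Dekking and Host \cite{DH}.

\begin{lemo}\label{L1}
{\rm(a)} One has $Hg\to2$, and $\overline Z-g$ and $\overline U-g$ are bounded in $L^4$.

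Let $\sigma$ be a random point of $[0,1]$ such that $Z_\sigma-g$ is bounded in probability. Then:

{\rm(b)} if $a\le 1$ and $a^H\to u\in(0,1]$, then $HZ^{a,1}_\sigma\to2(1-u)$ in $L^1$, where $Z^{1,1}:=0$;

{\rm(c)} $\liminf_{K\to\infty}\liminf_{H\to0}\exn Z^{1/K,1}_\sigma/(2\ln K)\ge1$, where $K$ runs over the integers.
\end{lemo}

\begin{proof}
(a) We start with the upper bound for $g$. Fix an integer $J\ge2$ and, for now, an arbitrary random point $\sigma$. Put $a_j:=(1-j/J)^{1/H}$ and
\[
z_j:=HZ^{a_j,a_{j-1}}_\sigma,\qquad\omega_j:=1-(j-1/2)/J,\qquad1\le j<J .
\]
Note that $Hv(a_j,a_{j-1})\le2\omega_j/J$. For $i<J$ and real $\lambda_j$, cover $[0,1]$ with intervals of length $a_i$ and apply \eqref{conc} to the process $\sum_{j\le i}\lambda_jZ^{a_j,a_{j-1}}$. This gives
\[
\sum_{j\le i}\lambda_jz_j\le\Bigl(\frac4J\ln\frac J{J-i}\,\sum_{j\le i}\lambda_j^2\omega_j\Bigr)^{1/2}+o_P(1).
\]
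The vector $(z_j)$ is bounded in $L^2$ by \eqref{band}. Any of its limits in distribution a.s.\ satisfies these inequalities, without the error term, for all $\lambda_j$ simultaneously. Taking $\lambda_j=z_j/\omega_j$, we find that it satisfies $J\sum_{j\le i}z_j^2/\omega_j\le4\ln(J/(J-i))$. Multiply this by $\omega_i-\omega_{i+1}$, where $\omega_J:=0$, and sum over $i<J$. We obtain
\begin{equation}
J\sum_{j<J}z_j^2\le\frac4J\ln\frac{J^{J+1/2}}{J!}+o_P(1)\le4+o_P(1).
\label{ball}
\end{equation}
In particular, $\exn\sum_jz_j\le2+o(1)$. For the remaining scales, \eqref{conc} and scaling give
\begin{equation}
H\exn\overline{Z^{0,a_{J-1}}}\le(Hg+\sqrt{2\ln J})/J+o(1).
\label{rest}
\end{equation}
Taking for $\sigma$ the maximizer of $Z$ and letting $J\to\infty$, we get $\limsup Hg\le2$.

For the lower bound, let $g_j$ be the expected maximum of $j$ independent copies of $\overline Z$, and $\mu_j\sim\sqrt{2\ln j}$ that of $j$ independent standard normal variables. For positive integers $j,N,K$ and $b:=1/(2K)$, we claim that
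\begin{equation}
g_{jN}\ge v(b,1)^{1/2}\mu_N+b^Hg_{jK}.
\label{rec}
\end{equation}
Indeed, take $jN$ independent copies of $Z=Z^{b,1}+Z^{0,b}$, and in each replace the process $Z^{b,1}$ with its value at zero. By Slepian's lemma, this does not increase the expected overall maximum. Divide the copies into $j$ groups of size $N$, and keep in each group the copy with the largest $Z^{b,1}_0$. Of the $j$ copies kept, select the one with the largest $\overline{Z^{0,b}}$. By independence, its constant part has mean $v(b,1)^{1/2}\mu_N$. The maximum of its other part has mean at least $b^Hg_{jK}$, because $[0,1]$ contains $K$ intervals of length $b$ separated by gaps of length $b$. This proves \eqref{rec}.

By \eqref{conc},
\begin{equation}
0\le g_K-g\le\sqrt{2H^{-1}\ln K}.
\label{gK}
\end{equation}
For fixed $K$ we have $v(b,1)\to2\ln2K$. So \eqref{rec} with $j=1$ and $N=K$ gives $\liminf Hg\ge\mu_K\sqrt{2/\ln2K}$. Letting $K\to\infty$ proves that $Hg\to2$.

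Next, $g_K-g\le C\ln2K$ for all $K$ and all small $H$. This follows from \eqref{rec} with $j=N=1$ if $H\ln2K\le1$, and from \eqref{gK} otherwise. In particular, $\exn|\overline Z-g|\le2(g_2-g)\le C$. Put $P(x):=\pr(\overline Z>g+x)$. Markov's inequality for the maximum of $K$ copies gives
\begin{equation}
x\bigl(1-e^{-KP(x)}\bigr)\le g_K-g+\exn|\overline Z-g|,\qquad x>0 .
\label{markov}
\end{equation}
With $K=\lceil1/P(x)\rceil$, we obtain $P(x)\le Ce^{-x/C}$. The distribution function of $\overline Z-g$ is log-concave, as Gaussian measures are log-concave, and it rises from at most $1/4$ to at least $3/4$ on a fixed interval. So the left tail is uniformly exponentially small too. Since $|\overline U-\overline Z|\le\overline{|U-Z|}$, part (a) follows.

\smallskip
(b) Now $HZ_\sigma\topr2$. So \eqref{rest} and \eqref{conc} give $\sum_{j<J}z_j\ge2-\ep_J-o_P(1)$, where $\ep_J:=(2+\sqrt{2\ln J})/J$. Together with \eqref{ball}, this shows that $J\sum_{j<J}(z_j-2/J)^2\le4\ep_J+o_P(1)$. By the Cauchy--Schwarz inequality,
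\[
|HZ^{a_i,1}_\sigma-2i/J|\le2\sqrt{\ep_J}+o_P(1),\qquad i<J .
\]
For large $J$, choose $i$ with $|1-i/J-u|\le1/J$. By \eqref{band}, the $L^2$-norm of $H(Z^{a,1}_\sigma-Z^{a_i,1}_\sigma)$ is at most $C\sqrt{J^{-1}\ln(2/u)}+o(1)$. Letting $J\to\infty$ gives convergence in probability, and \eqref{band} provides uniform integrability.

\smallskip
(c) We first sharpen the bound for $P(x)$. Take $N=d^i$ and $K=d^{i+1}$ in \eqref{rec}. Since $Hg_{jK}\to2$, for each fixed $j$ we have
\[
\limsup(g_{jK}-g_{jN})\le2\ln2K-\mu_N\sqrt{2\ln2K}.
\]
As $d\to\infty$, the right-hand side divided by $\ln d$ tends to $2(i+1)-2\sqrt{i(i+1)}$, which in turn tends to $1$ as $i\to\infty$. Given $\ep>0$, we can thus choose $i$ and $d$ so that the right-hand side is at most $(1+\ep)\ln d$. Summing over $j=1,d,d^2,\dots$ and using the monotonicity of $g_j$, we obtain
\[
\limsup(g_K-g)\le(1+\ep)\ln K+C_\ep\quad\mbox{for every }K .
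\]
Insert this into \eqref{markov} with $K=\lceil c/\limsup P(x)\rceil$ and a large constant $c$ (there is nothing to prove if the upper limit is zero). It follows that, for each $\gamma\in(0,1)$,
\begin{equation}
P(x)\le C_\gamma e^{-\gamma x}+o(1).
\label{tail}
\end{equation}
By monotonicity, after increasing $C_\gamma$ this holds uniformly in $x\in\R$.

Fix $K\ge2$ and $\theta,\ep\in(0,1)$, and put $L:=\ln K$ and $X:=Z^{1/K,1}$. Let $X_{(i)}$ and $K^{-H}g+\eta_i$ be the maxima of $X$ and $Z^{0,1/K}$ over $[(i-1)/K,i/K]$. Then $\eta_i$ is independent of $X$ and is distributed as $K^{-H}(\overline Z-g)$, so its tail obeys \eqref{tail}. Also, $\exn e^{\lambda X_{(i)}}\le e^{2\lambda+\lambda^2L}$ for $\lambda>0$ by \eqref{conc}, and $(1-K^{-H})g\to2L$ by~(a).

If $X_\sigma\le2\theta L$, $Z_\sigma\ge g-\ep L$ and $H$ is small, then the interval containing $\sigma$ satisfies
\[
\theta X_{(i)}+2\theta(1-\theta)L+\eta_i\ge X_\sigma+\eta_i>(2-\ep)L-1 .
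\]
By \eqref{tail} and the union bound, the probability of this event is at most
\[
C_\gamma\exp\bigl\{L\bigl[1+\gamma^2\theta^2-\gamma(2-\ep-2\theta(1-\theta))\bigr]\bigr\}+o(1).
\]
At $\gamma=1$, $\ep=0$ the expression in the square brackets equals $-(1-\theta)^2$. So it is negative for some $\gamma<1$ and $\ep>0$. As $Z_\sigma-g$ is bounded in probability, we conclude that $\limsup_{H\to0}\pr(X_\sigma\le2\theta L)\to0$ as $K\to\infty$. Finally, $\|X_\sigma\|_{L^2}\le CL$ by \eqref{band}, and $\theta<1$ is arbitrary. This proves~(c).
\end{proof}

The stationarity argument in part (a) of the next lemma is standard, cf.~\cite{SS}.

\begin{lemo}\label{L2}
{\rm(a)} If the Lebesgue measure $|A|$ of a deterministic Borel set $A$ tends to zero, then $\pr(t^*\in A)\to0$.

{\rm(b)} If $a\to0$ and $a^{-H}\to m\in[1,\infty)$, then there is a level $(\rho,\ell)$ with rate $m$ such that eventually $a\le\rho<\ell\le a\ln(1/a)$.
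\end{lemo}

\begin{proof}
(a) Fix a small $\ep>0$. The points $t\in\R$ at which $V$ attains a strict maximum over $[t-\ep,t+\ep]$ form a stationary point process with gaps of length at least $\ep$. Hence $\pr(t^*\in A\cap[\ep,1-\ep])\le|A|/\ep$. If $t^*\le\ep$, then
\[
(1-\ep^H)g\le(g-\overline U)+\Bigl(\max_{[0,\ep]}Z^{0,\ep}-\ep^Hg\Bigr)+\max_{[0,\ep]}(U-Z^{0,\ep}).
\]
The left-hand side tends to $2\ln(1/\ep)$. By Lemma~\ref{L1}(a) and \eqref{conc}, the $L^1$-norm of the right-hand side is at most $C\sqrt{\ln(1/\ep)}$. So $\limsup\pr(t^*\le\ep)\le C/\sqrt{\ln(1/\ep)}$. The same bound holds at the other end of $[0,1]$, and it remains to let $\ep\to0$.

\smallskip
(b) Put $\chi:=\arctan(\overline U-g)$ and $\chi':=(1+(\overline U-g)^2)^{-1}$. Let $\rho$ be an integer power of $1/2$ in $[a,a\sqrt{\ln(1/a)}]$, and divide $[0,1]$ into the intervals $J_i:=[i\rho/4,(i+1)\rho/4]$. Let $\xi_i$ be the value of $W$ on the set of intervals with length in $(\rho/2,\rho]$ and left end in $((i-1)\rho/4,i\rho/4)$. All these intervals contain $J_i$.

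The $\xi_i$ are $\cF_{\rho/2}$-measurable and are independent of each other and of $\cF_\rho$. Their variance $\nu=(2^{1-2H}-1)\rho^{2H}/2$ is bounded away from zero. The covariance of $\xi_i$ and $U_t$ is non-negative, and equals $\nu$ for $t\in J_i$. So Gaussian integration by parts gives
\[
\exn(\chi\xi_i\,|\,\cF_\rho)\ge\nu\,\exn(\chi';\,t^*\in J_i\,|\,\cF_\rho).
\]
By Bessel's inequality, applied conditionally on $\cF_\rho$,
\[
\nu\,\exn\sum_i\bigl[\exn(\chi';\,t^*\in J_i\,|\,\cF_\rho)\bigr]^2\le\exn\bigl(\exn(\chi|\cF_{\rho/2})-\exn(\chi|\cF_\rho)\bigr)^2 .
\]
The right-hand sides for different $\rho$ add up to at most $\exn\chi^2\le\pi^2/4$, and the number of admissible $\rho$ tends to infinity. Hence we can choose $\rho$ so that the left-hand side tends to zero. For any $R>0$,
\[
\pr(t^*\in J_i\,|\,\cF_\rho)\le(1+R^2)\,\exn(\chi';\,t^*\in J_i\,|\,\cF_\rho)+\pr(|\overline U-g|>R\,|\,\cF_\rho).
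\]
By Lemma~\ref{L1}(a), it follows that $\max_i\pr(t^*\in J_i\,|\,\cF_\rho)\topr0$. So \eqref{diffuse} holds if $\ell/\rho\to\infty$ slowly enough. The rate is $m$ because $\ln(1/a)=O(1/H)$ implies that $(\ln(1/a))^H\to1$.
\end{proof}

The last lemma shows that the sample determines the coarse scales up to a noise that is independent of the fBM.

\begin{lemo}\label{L3}
Let $\rho\to0$ and $\Delta\ln(1/\rho)/(H\rho)\to0$. There exist a $\sigma$-field $\cN$ independent of $V$ and a $\cG\vee\cN$-measurable process $\widetilde X$ such that
\[
\sup_{\rho^{1/4}\le t\le1-\rho^{1/4}}\bigl|\widetilde X_t-(V_t-Z^{0,\rho}_t)\bigr|\topr0 .
\]
There also exists a linear combination $\widehat V$ of the observations such that $\Va(U_0+\widehat V)\le C$.
\end{lemo}

\begin{proof}
We first regress $X:=V-Z^{0,\rho}$ on the whole path of $V$. The covariance function $(y-|t|)^+$ has spectral density $(1-\cos\lambda y)/(\pi\lambda^2)$. Therefore, if $f$ is the spectral density of the increments of $V$, then that of $Z^{0,\rho}$ equals $(1-\psi(\rho\lambda))f(\lambda)$, where
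\[
\psi(x):=\int_{|x|}^\infty(1-\cos y)y^{2H-2}dy\Big/\int_0^\infty(1-\cos y)y^{2H-2}dy .
\]
The $L^2$-norm of $\psi$ and the total variation of $\psi'$ are bounded uniformly in $H\le1/8$. So the even function $k$ with Fourier transform $\psi(\rho\,\cdot)$ satisfies
\[
\|k\|_2^2\le C/\rho,\qquad|k(s)|\le C\rho/s^2,\qquad\int k(s)\,ds=1 .
\]
Both $Z^{0,\rho}_t$ and $V_t-(k*V)_t$ have covariance $\int e^{\mathrm i\lambda t}(e^{-\mathrm i\lambda s}-1)(1-\psi(\rho\lambda))f(\lambda)\,d\lambda$ with $V_s$. Hence the process $X-k*V$ is independent of $V$. Let $\cN$ be the $\sigma$-field it generates.

We now approximate $k*V$ using the observations. For a signed measure $\mu$ with zero total mass and $\int(1+|s|^H)|\mu|(ds)<\infty$,
\begin{equation}
\Va\int V\,d\mu\le2\int_0^\infty\Gamma(y)y^{2H-2}dy,\qquad\Gamma(y):=\int\mu((x,x+y))^2dx .
\label{var}
\end{equation}
Here $\Gamma(y)\le4\int\mu((-\infty,x])^2dx$. If $\mu$ has a density, then also $\Gamma(y)\le y^2\|d\mu/ds\|_2^2$.

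Fix $t\in[\rho^{1/4},1-\rho^{1/4}]$. Remove the part of the measure $k(t-s)\,ds$ lying outside $[0,1]$, and spread its mass uniformly over $[0,1]$. This gives a density $h$ on $[0,1]$ with $\|h\|_2^2\le C/\rho$. The difference of the two measures has zero mass, and its density is bounded by $C\rho^{1/2}/(1+s^2)$. So $\Gamma(y)\le C\rho(y^2\wedge1)$ for this difference, and \eqref{var} gives $\Va\bigl((k*V)_t-\int_0^1h(s)V_s\,ds\bigr)\le C\rho$.

Next, let $[s]$ be a point of $\tau$ nearest to $s\in[0,1]$, so that $|s-[s]|\le\Delta$. Let $\mu$ be the difference between $h(s)\,ds$ and its image under $s\mapsto[s]$. Since $|\mu((-\infty,x])|\le\int_{x-\Delta}^{x+\Delta}|h|$, we have $\Gamma(y)\le16\Delta^2\|h\|_2^2$ for all $y$. For $y\le\Delta$ we also have
\[
\Gamma(y)\le y\iint_{|s-s'|\le\Delta}|\mu|(ds)\,|\mu|(ds')\le4y\iint_{|s-s'|\le3\Delta}|h(s)h(s')|\,ds\,ds'\le24y\Delta\|h\|_2^2 .
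\]
Thus \eqref{var} yields
\begin{equation}
\Va\int_0^1h(s)(V_s-V_{[s]})\,ds\le C\Delta\|h\|_2^2/H .
\label{disc}
\end{equation}

For $t$ in a grid with step $\rho^2$ in $[\rho^{1/4},1-\rho^{1/4}]$, set
\[
\widetilde X_t:=(X-k*V)_t+\int_0^1h(s)V_{[s]}\,ds,
\]
and for other $t$ use the value at the nearest grid point. On the grid, the errors $\widetilde X_t-X_t$ are centered normal with variances at most $C(\rho+\Delta/(H\rho))=o(1/\ln(1/\rho))$. So their maximal modulus is $o_P(1)$. As $\exn(X_t-X_s)^2\le C|t-s|/\rho$, the largest oscillation of $X$ over one grid step is $O_P(\sqrt{\rho\ln(1/\rho)})$ by the Sudakov--Fernique inequality and \eqref{conc}. This proves the first claim.

For the second one, take $\widehat V:=\int_0^1V_{[s]}\,ds$. Then
\[
U_0+\widehat V=\int_0^1(V_{[s]}-V_s)\,ds+\int_0^1(U_s-Z_s)\,ds+\int_0^1Z_s\,ds .
\]
The first term has vanishing variance by \eqref{disc} with $h\equiv1$. The second is an integral of a Brownian motion, and the third has variance at most $2\int_0^1y^2y^{2H-2}dy\le2$.
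\end{proof}

\end{document}
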